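\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{{\mathbb{Q}}}
\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\ZZ{{\mathbb{Z}}}
\def\FF{{\mathbb{F}}}
\def\LL{{\mathbb{L}}}
\def\PP{{\mathbb{P}}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\PSL}{PSL}

\title[Cake cutting: An algebraic dictatorship theorem]
{Cake cutting:\\ Explicit examples for an algebraic dictatorship theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exact Pareto optimality in Ch\`eze's BSSRW model, where a mediator asks
Robertson-Webb queries and computes with rational constants and the four
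arithmetic operations.\\
For every $n\geq 2$ we give $n$ explicit measures, with positive polynomial
densities of degree four, for which the only Pareto optimal divisions that the
mediator can compute give the whole cake to one player. The number of cuts is
not restricted.\\
Degree four is optimal: for two players with polynomial densities of degree at
most three, seven queries yield an envy-free and Pareto optimal division.\\
For each $D$ we also give examples, of higher degree, which resist a mediator who
can solve all equations that are solvable by radicals or have degree at most $D$.
Such examples are dense among the profiles of absolutely continuous measures.\\
The proofs combine Galois theory with torsion points of elliptic curves.
\end{abstract}

\maketitle

\section*{Introduction}

The three roots of $T^3-3T+1$ are real, yet none of them can be written with real
radicals. This is the \emph{casus irreducibilis} of the Italian algebraists. One
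of these roots is $-2\cos(\pi/9)$, so finding it amounts to trisecting an angle of
sixty degrees. We are going to bake a cake that cannot be shared efficiently, in
any proportions, without solving this equation.\\

The cake is $X=[0,1]$. Each of $n\geq2$ players values it with a probability
measure $\mu_i$ having a density $g_i$. A \emph{division} $X=\sqcup_iX_i$ gives
each player a finite, possibly empty, union of intervals; isolated points are
ignored. Its \emph{cutpoints} are the points of $(0,1)$ where the owner changes.
A division is
\begin{itemize}
\item \emph{dictatorial} if one player receives everything;
\item \emph{proportional} if $\mu_i(X_i)\geq1/n$ for all $i$, and
\emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$;
\item \emph{Pareto optimal} if no division is at least as good for every player
and better for one of them;
\item \emph{weakly Pareto optimal} if no division is better for every player.
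\end{itemize}
With positive densities, dictatorial divisions are trivially Pareto optimal.
Weller \cite{Weller} proved that there is always a measurable partition which is
both Pareto optimal and envy-free. Our question is whether anything other than
a dictatorship can be computed.\\

In the Robertson-Webb model \cite{RW}, a mediator learns about the measures through
two queries: $eval_i(x,y)$ returns $\mu_i([x,y])$, and $cut_i(x,a)$ returns a
point $y$ with $\mu_i([x,y])=a$. Finite protocols cannot guarantee connected
envy-free divisions for three players \cite{Stromquist}, equitable divisions
\cite{ProcWang}, or Pareto optimal divisions \cite{KLP}. These results are proved
with an adversary, so the bad measures depend on the protocol.

Ch\`eze \cite{Cheze} obtained impossibility results for fixed measures by
specifying how the mediator computes. In his Blum-Shub-Smale-Robertson-Webb
(BSSRW) model, the mediator starts from the rational numbers and may apply
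$+,-,\times,\div$ and comparisons to the answers. He gave explicit measures for
which no algorithm finds a connected equitable division. He also showed that no
algorithm maximizes the utilitarian welfare $\sum_i\mu_i(X_i)$ when the
distribution functions are $x,\ldots,x,x^p$, with $p$ an odd prime.

This last theorem is the closest to ours. It excludes a single point of the Pareto
frontier, and many other points remain accessible. For instance, with $x$ and
$x^p$, a cut at any rational point gives a Pareto optimal division, because the
ratio of the densities is monotone (see \cite{BarmanRathi} for this setting).
Other algebraic obstructions also concern particular optima or equilibria:
maximizing welfare among envy-free divisions may require irrational cuts
\cite{Cohler}, and the unique Nash equilibrium of a game may not be expressible by
radicals \cite{Orzech}. The dictatorship theorem of Br\^anzei and Miltersen
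\cite{BM} is of a different nature, since it comes from strategyproofness.\\

In the first part of this article we push Ch\`eze's theorem to its limit: we
exclude the whole Pareto frontier except its $n$ dictatorial points.

\begin{Thm}\label{thm:1}
Let $n\geq2$, put $u=4x-2$, and let the density of $\mu_i$ be proportional to
$$u^4+6u^2-8u+9+\frac{i-1}{n-1}\,\big(u^3-3u+1\big),\qquad i=1,\ldots,n.$$
If a weakly Pareto optimal division is not dictatorial, then the field generated
by its cutpoints contains $\cos(\pi/9)$.\\
For these measures, every weakly Pareto optimal division returned by a BSSRW
algorithm is dictatorial, even if the mediator can extract real radicals of every
order.
\end{Thm}

For two players the densities are
$$\tfrac{5}{101}\big(u^4+6u^2-8u+9\big)\quad\text{and}\quad
\tfrac{5}{106}\big(u^4+u^3+6u^2-11u+10\big).$$
The same measures thus rule out utilitarian, Nash and egalitarian optima, and
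every division which is both proportional and Pareto optimal
(Corollary~\ref{cor:welfare}).

Counting degrees of cutpoints, as in \cite{Cheze}, is not enough here. The Pareto
optimal divisions form a continuum, and a given cutpoint can be moved to a
rational position. The obstruction lies in a relation between two cutpoints: the
ratio of the densities comes from the doubling map of an elliptic curve, and two
points where it takes the same value differ by a point of order two.\\

An angle trisector would remove this obstruction. Torsion points of higher order
give examples that resist much stronger tools.

\begin{Thm}\label{thm:2}
Let $n\geq2$ and $D\geq2$. Allow the BSSRW mediator to obtain the real roots of any
nonzero polynomial, with already computed coefficients, which is solvable by
radicals, or has degree at most $D$, or has only one real root. Call a profile
$(\mu_1,\ldots,\mu_n)$ \emph{$D$-dictatorial} if every weakly Pareto optimal
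division that this mediator can return for it is dictatorial.
\begin{enumerate}
\item For every prime $\ell\equiv3\pmod 4$ with $\ell>\max(D,3)$, there is an
explicit $D$-dictatorial profile whose densities are positive polynomials of degree
$2\ell^2$ with rational coefficients.
\item The $D$-dictatorial profiles whose densities are polynomials with rational
coefficients, positive on $[0,1]$, are dense in total variation among all profiles
of absolutely continuous probability measures.
\end{enumerate}
\end{Thm}

In the second part we show that the degree in Theorem~\ref{thm:1} cannot be
lowered.

\begin{Thm}\label{thm:3}
There is a BSSRW algorithm which, for any two players whose densities are real
polynomials of degree at most three, asks at most seven queries and returns an
envy-free and Pareto optimal division.\\
For any $n\geq2$ players with such densities, seven queries yield a Pareto optimal
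division which is not dictatorial.
\end{Thm}

The mediator in Theorem~\ref{thm:3} has no square root operation. The point of the
proof is that a player with a cubic density can be made to extract any square root
with one cut query.\\

We begin by describing the numbers that a mediator can reach.

\section{The BSSRW model and its extensions}

Let $F$ be a subfield of $\RR$ and let $\alpha$ be a real root of a nonzero
polynomial $P\in F[T]$. We say that the step from $F$ to $F(\alpha)$ is of type
\begin{itemize}
\item[$(U)$] if $\alpha$ is the only real root of $P$;
\item[$(B_D)$] if $\deg P\leq D$;
\item[$(S)$] if the Galois group of $P$ over $F$ is solvable.
\end{itemize}
Consider finite towers of such steps starting from $\QQ$. Let $\LL$ be the union of
the towers with steps of types $(U)$ and $(B_2)$. For $D\geq2$, let $\LL_D$ be the
union of the towers with steps of types $(U)$, $(B_D)$ and $(S)$. Each type is
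preserved when $F$ is enlarged, so towers can be concatenated, and $\LL$ and
$\LL_D$ are fields. The field $\LL$ is closed under real radicals, since a root of
odd order is a step of type $(U)$. Steps of type $(S)$ cover all real numbers given
by formulas with complex radicals.

\begin{Lem}\label{lem:reach}
Suppose that each density is a polynomial with rational coefficients which is
nonnegative on the whole real line. Then every number computed by a BSSRW mediator
with real radicals lies in $\LL$, and every number computed by the mediator of
Theorem~\ref{thm:2} lies in $\LL_D$.
\end{Lem}

\begin{proof}
The polynomial $f_i(x)=\int_0^xg_i$ has rational coefficients and is strictly
increasing on $\RR$. The answer to $eval_i(x,y)$ is $f_i(y)-f_i(x)$. The answer to
$cut_i(x,a)$ is the only real root of $f_i(T)-f_i(x)-a$, so it is a step of type
$(U)$. The mediator's own operations are steps of the allowed types. We conclude
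by induction on the length of the computation.
\end{proof}

\subsection*{Notations and elementary results}

The first lemma locates some of the cutpoints of an efficient division. Its
description by weights is classical, see \cite{Weller,Barbanel}. We include the
argument because our divisions have finitely many cuts.

\begin{Lem}\label{lem:pareto}
Let $\rho$ be a nonconstant real rational function without poles in $[0,1]$, and
let $J=\rho([0,1])$. Suppose that
$$g_i(x)=W(x)\,h_i\big(\rho(x)\big),$$
where $W$ is continuous and positive on $[0,1]$, and the $h_i$ are pairwise
non-proportional polynomials, positive on $J$.\\
For every weakly Pareto optimal division which is not dictatorial, there is
$\lambda$ in the interior of $J$ such that each point of $(0,1)$ where
$\rho-\lambda$ changes sign is a cutpoint.
\end{Lem}

\begin{proof}
Let $V$ be the closure of the set of vectors $(\mu_i(Y_i))_i$, where $\sqcup_iY_i$
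ranges over all divisions. This set is convex. Indeed, take two divisions and
$\theta\in[0,1]$, and split the cake into $m$ equal intervals. Follow the first
division on the initial fraction $\theta$ of each interval, and the second one
elsewhere. As $m\to\infty$, the value vector tends to the corresponding convex
combination.

Let $v$ be the value vector of the given division. The open convex set
$v+(0,\infty)^n$ does not meet $V$. By separation there are weights
$\omega_i\geq0$, not all zero, such that our division maximizes
$\sum_i\omega_i\mu_i(Y_i)$. Hence the owner of a point $x\in(0,1)$ which is not a
cutpoint maximizes $\omega_ih_i(\rho(x))$. Otherwise, handing a small neighborhood
of $x$ to another player would increase the sum.

The $h_i$ are positive on $J$ and pairwise non-proportional. So for $y\in J$ outside
a finite set $Z$, the maximum of $\omega_ih_i(y)$ is reached at a unique index
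$\iota(y)$, and $\iota$ is locally constant on $J\setminus Z$. Since $\rho^{-1}(Z)$
is finite and two players own intervals, $\iota$ is not constant. Thus there is an
interior point $\lambda$ of $J$ such that $\iota$ takes different values just below
and just above $\lambda$. The owner changes wherever $\rho-\lambda$ changes sign.
\end{proof}

The second lemma says what a step of type $(U)$ can contribute to a given Galois
extension. It is a variant of the real-root arguments used for the casus
irreducibilis, see \cite{Isaacs}.

Let $M\subset\CC$ be a finite Galois extension of $\QQ$ with group $G$, and let
$\sigma\in G$ be the restriction of complex conjugation. Recall that if
$F\cap M=\QQ$, then restriction identifies $\Gal(FM/F)$ with $G$.

\begin{Lem}\label{lem:fixed}
Let $F\subset\RR$ satisfy $F\cap M=\QQ$, let $F'=F(\alpha)$ be a step of type
$(U)$, and let $H=\Gal(M/M\cap F')$. Then $\sigma$ has exactly one fixed point on
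$G/H$, namely the coset $H$.
\end{Lem}

\begin{proof}
Write $M\cap F'=\QQ(\beta)$. The conjugates of $\beta$ over $F$ are the numbers
$g(\beta)$ with $gH\in G/H$, and $g(\beta)$ is real exactly when $\sigma gH=gH$.
So we must show that $\beta$ is its only real conjugate over $F$.

The minimal polynomial of $\alpha$ over $F$ has exactly one real root, hence odd
degree. Therefore $[F':F(\beta)]$ is odd, and every $F$-embedding of $F(\beta)$
into $\RR$ extends to an embedding of $F'$ into $\RR$. This extension must fix
$\alpha$, so it fixes $\beta$.
\end{proof}

\section{Impossible Pareto optimal divisions}

\subsection{Proof of Theorem~\ref{thm:1}}

We set
$$N(u)=u^4+6u^2-8u+9,\qquad C(u)=u^3-3u+1,\qquad r=C/N.$$
The function $N/(4C)$ gives the abscissa of the double of a point on the curve
$y^2=C(u)$. We only need the following identity. If $e$ is a root of $C$ and
$k_e=C'(e)=3e^2-3$, then expanding and using $e^3=3e-1$ gives
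\begin{equation}\label{eq:square}
N(u)-4e\,C(u)=\big((u-e)^2-k_e\big)^2.
\end{equation}
The roots of $C$ are
$$e_1=2\cos(8\pi/9)<0<e_2=2\cos(4\pi/9)<e_3=2\cos(2\pi/9).$$
They lie in $(-2,2)$, and each generates the cubic Galois extension
$M_0=\QQ(\cos(\pi/9))$ of $\QQ$. Moreover,
$$N=u^4+(6u^2-8u+9)\quad\text{and}\quad N+C=u^2(u^2+u+1)+(5u^2-11u+10)$$
are positive on $\RR$, because the three quadratics have negative discriminants.
Hence $N+\tau C$ is positive on $\RR$ for all $\tau\in[0,1]$.

\begin{Lem}\label{lem:twice}
For every $\lambda$ in the interior of $r([-2,2])$, the function $r-\lambda$
changes sign at two distinct points of $(-2,2)$.
\end{Lem}

\begin{proof}
Dividing \eqref{eq:square} by $N$ gives $1/(4e_1)\leq r\leq1/(4e_3)$ on $\RR$. The
upper bound is reached at $u_+=e_3-\sqrt{k_{e_3}}$ and the lower bound at
$u_-=e_1+\sqrt{k_{e_1}}$. Since $k_{e_3}=(e_3-e_1)(e_3-e_2)$ and
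$k_{e_1}=(e_2-e_1)(e_3-e_1)$, we have
$$e_1<u_+<e_2<u_-<e_3.$$
The function $r$ vanishes at each $e_j$. If $\lambda>0$, there is a sign change in
$(e_1,u_+)$ and another in $(u_+,e_2)$. If $\lambda<0$, there is one in $(e_2,u_-)$
and another in $(u_-,e_3)$. If $\lambda=0$, we take the simple zeros $e_1$ and
$e_2$.
\end{proof}

\begin{Lem}\label{lem:pair}
If $s\neq t$ are real numbers with $r(s)=r(t)$, then $M_0\subset\QQ(s,t)$.
\end{Lem}

\begin{proof}
Let $e$ be a root of $C$ and put $y=u-e$. Then $C(u)=y(y^2+3ey+k_e)$, and
\eqref{eq:square} becomes
$$\frac{N(u)}{C(u)}=4e+\frac{(y-k_e/y)^2}{y+k_e/y+3e}.$$
The right-hand side is invariant under $y\mapsto k_e/y$. It follows that the
irreducible polynomial $(S-e)(T-e)-k_e$ divides $N(S)C(T)-N(T)C(S)$. So does $S-T$.
These four divisors are pairwise non-proportional, and a comparison of degrees in
$S$ and in $T$ gives a constant $\kappa\neq0$ such that
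$$N(S)C(T)-N(T)C(S)=\kappa\,(S-T)\prod_{C(e)=0}\big((S-e)(T-e)-k_e\big).$$
Thus, for some root $e$ of $C$,
$$2e^2+(s+t)e-st-3=0.$$
The degree of $e$ over $\QQ(s,t)$ is therefore at most $2$. It also divides $3$,
because $M_0/\QQ$ is Galois. Hence it is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Apply Lemma~\ref{lem:pareto} with $\rho(x)=r(4x-2)$, $W(x)=N(4x-2)$, and $h_i$
proportional to $1+\frac{i-1}{n-1}T$. By Lemma~\ref{lem:twice}, a weakly Pareto
optimal division which is not dictatorial has two distinct cutpoints with the same
image under $\rho$. By Lemma~\ref{lem:pair}, they generate a field containing
$M_0$. This is the first assertion.

The densities have rational coefficients and are positive on $\RR$. By
Lemma~\ref{lem:reach}, it remains to prove that $\LL\cap M_0=\QQ$. Let
$F\cap M_0=\QQ$, and let $F'$ be obtained from $F$ by one step. The field
$F'\cap M_0$ is $\QQ$ or $M_0$. For a step of type $(B_2)$, the second case is
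impossible since $[FM_0:F]=3$. For a step of type $(U)$, we use
Lemma~\ref{lem:fixed}. The field $M_0$ is real, so $\sigma$ is the identity and
fixes all of $G/H$. Hence $H=G$, which means that $F'\cap M_0=\QQ$. We conclude by
induction on the tower.
\end{proof}

\begin{Cor}\label{cor:welfare}
For the measures of Theorem~\ref{thm:1}, no BSSRW algorithm, even with real
radicals, returns a proportional and Pareto optimal division, or a division which
maximizes one of
$$\sum_i\mu_i(X_i),\qquad\prod_i\mu_i(X_i),\qquad\min_i\mu_i(X_i).$$
\end{Cor}

\begin{proof}
All these divisions are weakly Pareto optimal. A dictatorial division is not
proportional, and it gives the values $1$, $0$, $0$ to the three functions. The
first maximum is $\int_0^1\max_ig_i>1$, and the other two are positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

We fix a prime $\ell\equiv3\pmod4$ with $\ell>\max(D,3)$, and the elliptic curve
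$$\mathcal{E}:\quad\eta^2+\eta=\xi^3-\xi.$$
Standard facts on elliptic curves can be found in \cite{Silverman}. We also rely on
the following result.

\begin{Prop}[Serre {\cite[5.5.6]{Serre}}]\label{prop:serre}
For every prime $\ell$, the action on the $\ell$-torsion of this curve gives an
isomorphism $\Gal(\QQ(\mathcal{E}[\ell])/\QQ)\simeq\GL_2(\FF_\ell)$.
\end{Prop}

Let $M\subset\QQ(\mathcal{E}[\ell])$ be the field fixed by the scalar matrices. Its
group $G=\PGL_2(\FF_\ell)$ acts on the set $\PP^1(\FF_\ell)$ of subgroups of order
$\ell$ of $\mathcal{E}$. By the Weil pairing, complex conjugation acts on
$\mathcal{E}[\ell]$ as an involution of determinant $-1$. In a suitable coordinate,
$\sigma$ is therefore the map $z\mapsto-z$. As $-1$ is not a square modulo $\ell$,
we have $\sigma\notin\PSL_2(\FF_\ell)$.

\begin{Lem}\label{lem:group}
If $\sigma\in H\subset G$ and $\sigma$ has exactly one fixed point on $G/H$, then
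$H=G$.
\end{Lem}

\begin{proof}
Let $\sigma'\in H$ be conjugate to $\sigma$ in $G$. Its only fixed point on $G/H$
is the coset $H$. The centralizer of $\sigma'$ preserves this point, so it is
contained in $H$. We apply this first to $\sigma$. We then apply it to
$z\mapsto1/z$, which commutes with $\sigma$ and is conjugate to it.

For $a\neq b$ in $\PP^1(\FF_\ell)$, let $G_{a,b}$ be the subgroup fixing both $a$
and $b$. It is cyclic and acts simply transitively on the other $\ell-1$ points. We
have shown that $H$ contains $G_{0,\infty}$ and $G_{1,-1}$. In particular $H$ is
transitive on $\PP^1(\FF_\ell)$.

Suppose that $H\neq G$. Then the stabilizer $H_\infty$ is a proper subgroup of
$G_\infty$. It contains $G_{0,\infty}$, which has prime index $\ell$ in $G_\infty$,
so $H_\infty=G_{0,\infty}$. By transitivity, every point $a$ has a unique partner
$a^*$ such that $H_a=G_{a,a^*}$, and $h(a)^*=h(a^*)$ for all $h\in H$. We have
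$1^*=-1$. Applying $z\mapsto az$, we get $a^*=-a$ for all $a\notin\{0,\infty\}$.

Consequently, each $h\in H$ satisfies $h(-a)=-h(a)$ whenever neither $a$ nor $h(a)$
lies in $\{0,\infty\}$. There are at least $\ell-3\geq4$ such points $a$, and a
homography is determined by three values. So $h$ commutes with $\sigma$ and
preserves its fixed set $\{0,\infty\}$. This contradicts transitivity.
\end{proof}

\begin{Prop}\label{prop:torsion}
No point of order $\ell$ of $\mathcal{E}$ has both coordinates in $\LL_D$.
\end{Prop}

\begin{proof}
We show that the condition $F\cap M=\QQ$ is preserved by each step $F\subset F'$.
Put $H=\Gal(M/M\cap F')$. We must prove that $H=G$, and we know that $\sigma\in H$
because $F'$ is real.

For a step of type $(U)$, this follows from Lemmas~\ref{lem:fixed}
and~\ref{lem:group}.

For a step of type $(B_D)$ or $(S)$, let $K$ be the splitting field over $F$ of the
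polynomial used. The group $\Gal(K/F)$ has order prime to $\ell$ or is solvable, so
$G$ is not one of its quotients. Thus $\Gal(FM/K\cap FM)$ is a nontrivial normal
subgroup of $G$, and it contains $\PSL_2(\FF_\ell)$. It is contained in $H$, since
$F'\subset K$. So $H$ contains $\PSL_2(\FF_\ell)$ and $\sigma$, and $H=G$.

Hence, for every field $F$ of a tower, the absolute Galois group of $F$ maps onto
$G$ and fixes no point of $\PP^1(\FF_\ell)$. A point of order $\ell$ defined over
$F$ would give such a fixed point.
\end{proof}

We now construct the measures. There is a rational function $R\in\QQ(T)$ of degree
$\ell^2$ such that
$$R\big(1/\xi(P)\big)=1/\xi(\ell P)\qquad\text{for }P\in\mathcal{E}.$$
It is a Latt\`es map \cite{Milnor}. In terms of the division polynomials, for which
$\xi(\ell P)=\phi_\ell(\xi(P))/\psi_\ell(\xi(P))^2$, we have $R=A/B$ with the coprime
polynomials
$$A(T)=T^{\ell^2}\psi_\ell(1/T)^2,\qquad B(T)=T^{\ell^2}\phi_\ell(1/T).$$
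The link between the fibers of such maps and fields of torsion points is classical,
see for example \cite{GMS}. We need it for the fibers inside the cake.

\begin{Lem}\label{lem:lattes}
The function $R$ has no pole in $[0,1]$, and it is strictly increasing on some
interval $[0,c]$ with $c>0$. For every $\lambda$ in the interior of $R([0,1])$, the
function $R-\lambda$ changes sign at some point of $(0,1)\setminus\LL_D$.
\end{Lem}

\begin{proof}
The curve can be written $(2\eta+1)^2=4\xi^3-4\xi+1$. The largest root $\xi_0$ of
this cubic lies in $(1/2,1)$. The identity component of $\mathcal{E}(\RR)$ consists
of the origin and the real points with $\xi\geq\xi_0$. Choose a continuous group
isomorphism $\theta\mapsto P(\theta)$ from $\RR/\ZZ$ onto this component, and put
$w(\theta)=1/\xi(P(\theta))$. The function $w$ is continuous and even, and it
increases strictly from $0$ to $1/\xi_0>1$ on $[0,1/2]$. Moreover
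$$R\big(w(\theta)\big)=w(\ell\theta).$$
So $R$ has no pole in $[0,1]$, and we can take $c=w(1/(2\ell))$.

The polynomial $\psi_3=3\xi^4-6\xi^2+3\xi-1$ is negative at $1$, so it has a root
larger than $1$. This root is the abscissa of $P(1/3)$. Hence
$w(1/\ell)<w(1/3)<1$. On $[0,w(1/\ell)]$, the function $R$ rises strictly from $0$
to $1/\xi_0$ and then falls strictly back to $0$. In particular
$R([0,1])=[0,1/\xi_0]$.

Write $\lambda=w(\ell\theta)$ with $0<\theta<1/(2\ell)$. Then $R-\lambda$ changes
sign at
$$s=w(\theta)\quad\text{and}\quad t=w(1/\ell-\theta),$$
which both lie in $(0,1)$. Suppose that $s,t\in\LL_D$. The ordinates of $P(\theta)$
and $P(1/\ell-\theta)$ are real roots of quadratics over $\LL_D$, so both points are
defined over $\LL_D$. So is their sum $P(1/\ell)$, which has order $\ell$. This
contradicts Proposition~\ref{prop:torsion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
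(1) Let $g_i$ be proportional to $B^2+iA^2$, for $i=1,\ldots,n$. These polynomials
have rational coefficients and degree $2\ell^2$, and they are positive on $\RR$.
Apply Lemma~\ref{lem:pareto} with $\rho=R$, $W=B^2$, and $h_i$ proportional to
$1+iT^2$. By Lemma~\ref{lem:lattes}, a weakly Pareto optimal division which is not
dictatorial has a cutpoint outside $\LL_D$. By Lemma~\ref{lem:reach}, the mediator
cannot return it.\\

(2) It suffices to approximate in $L^1$ a profile of continuous positive densities
$\gamma_1,\ldots,\gamma_n$. Let $\Gamma$ be a common upper bound for them, and let
$0<\delta<1$. For a positive rational $\varepsilon$, the map
$$m(x)=\frac{\varepsilon x}{1-x+\varepsilon x}$$
is an increasing bijection of $[0,1]$. It is defined over $\QQ$, and so is its
inverse. Choose $\varepsilon$ so small that $m(1-\delta)<c$, and put
$\rho=R\circ m$. Then $\rho$ has all the properties stated for $R$ in
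Lemma~\ref{lem:lattes}, and it is strictly increasing on $[0,1-\delta]$.

Let $J=\rho([0,1])$. There are continuous functions $\chi_i:J\to(0,\Gamma]$ such
that $\chi_i\circ\rho=\gamma_i$ on $[0,1-\delta]$. They satisfy
$\|\chi_i\circ\rho-\gamma_i\|_1\leq\Gamma\delta$. By the Weierstrass theorem we can
approximate $\chi_i$ uniformly on $J$ by $h_i=p_i^2+\varepsilon'$, where
$p_i\in\QQ[T]$ and $\varepsilon'$ is a positive rational. Adding small monomials to
the $p_i$, we make the degrees of the $h_i$ pairwise distinct.

Write $\rho=A_1/B_1$ with coprime $A_1,B_1\in\QQ[T]$, and take $d$ with
$2d\geq\max_i\deg h_i$. The polynomial $B_1$ has no zero in $[0,1]$. So we can
choose $q\in\QQ[T]$ such that $W=q^2B_1^{2d}$ is positive and uniformly as close to
$1$ as we wish on $[0,1]$. Each function $W\cdot(h_i\circ\rho)$ is then a polynomial
with rational coefficients, nonnegative on $\RR$ and positive on $[0,1]$. Dividing
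it by its integral, which is rational, we get a density $g_i$.

Taking $\delta$ and then the approximation errors small, we make $g_i$ arbitrarily
close to $\gamma_i$ in $L^1$. Lemmas~\ref{lem:reach} and~\ref{lem:pareto} show, as
in (1), that the profile $(g_i)$ is $D$-dictatorial.
\end{proof}

\begin{Rem}
No profile with densities in $\QQ[T]$ is $D$-dictatorial for every $D$. Suppose that
$g_1\neq g_2$ have degree at most $D$. The mediator can solve $g_1=g_2$ and give each
point to whichever of players $1$ and $2$ has the higher density there. This
division is Pareto optimal and not dictatorial. If $g_1=g_2$, any cut between these
two players will do. So the least degree of a $D$-dictatorial profile of this kind
is larger than $D$, and it is $O(D^2)$ by Theorem~\ref{thm:2}. We do not know its
exact order of growth.
\end{Rem}

\section{Possibility for densities of degree at most three}

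We use the Tarski-Seidenberg theorem \cite{BCR}: a first-order formula over the
ordered field $\RR$ is equivalent to a Boolean combination of polynomial
inequalities with integer coefficients in its free variables. A BSSRW mediator can
therefore test any such formula on numbers already computed. If the formula is known
to hold for some rational value of a parameter, the mediator finds one by enumerating
$\QQ$. This search terminates and uses no query. We make no claim about its length.

The next lemma uses Descartes' factorization of a quartic in reverse. We choose the
quartic equation so that its resolvent has a prescribed root.

\begin{Lem}\label{lem:sqrt}
Suppose that a player has a polynomial density of degree exactly three, whose
coefficients the mediator has computed. Given any computed number $\Delta>0$, the
mediator can compute $\sqrt\Delta$ with one cut query.
\end{Lem}

\begin{proof}
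The distribution function $f$ of this player is a quartic, strictly increasing on
$[0,1]$. By arithmetic operations, the mediator writes
$$f(x_0+y)=\kappa\,\varphi(y)+\nu,\qquad\varphi(y)=y^4+py^2+qy.$$
Let $I=(-x_0,1-x_0)$. If $y\in I$ and the mediator knows $\varphi(y)$, then the
query $cut(0,\kappa\varphi(y)+\nu)$ reveals $y$.

Suppose first that $q=0$. The mediator searches for a rational $b\neq0$ such that
$y=b\sqrt\Delta$ lies in $I$. The number $\varphi(y)=b^4\Delta^2+pb^2\Delta$ is
known, so one query gives $y$, and then $\sqrt\Delta$.

Suppose now that $q\neq0$. Consider the real solutions $(y,k)$, with $y\in I$, of
\begin{equation}\label{eq:descartes}
k\,(2y^2+k^2+p)=2k^2y-q.
\end{equation}
Every $y\in I$ occurs, since this is a monic cubic equation in $k$. We always have
$k\neq0$, so each $k$ occurs with at most two values of $y$. A solution with
$2y^2+k^2+p=0$ satisfies $y=q/(2k^2)$ and $2k^6+2pk^4+q^2=0$, so there are finitely
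many of these. Therefore the set
$$\Omega=\{k\in\RR:\ \text{\eqref{eq:descartes} holds for some }y\in I
\text{ with }2y^2+k^2+p\neq0\}$$
is infinite. It is semialgebraic, so it contains an open interval.

The mediator searches for a rational $b$ such that $k=b\sqrt\Delta\in\Omega$. Let
$y\in I$ be a corresponding point, and put $z=k^2=b^2\Delta$, which is a known
nonzero number. Squaring \eqref{eq:descartes} gives $z(2y^2+z+p)^2=(2zy-q)^2$, that
is,
$$\varphi(y)=\frac{q^2-z(z+p)^2}{4z}.$$
Thus $\varphi(y)$ is known, and one query gives $y$. Finally, by
\eqref{eq:descartes},
\[
\sqrt\Delta=\frac{2zy-q}{b\,(2y^2+z+p)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
The distribution functions of the two players have degree at most four, and their
values at $0$ and $1$ are known. The mediator asks each player to evaluate
$[0,1/4]$, $[0,1/2]$ and $[0,3/4]$, and recovers $g_1$ and $g_2$ by interpolation.
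If $g_1=g_2$, every division is Pareto optimal, and the query $cut_1(0,1/2)$ gives an
envy-free one. We now assume that $g_1\neq g_2$. Both have integral $1$, so they are
not proportional.

For $\lambda>0$, let $X(\lambda)$ be the division which gives player $1$ the set where
$g_2<\lambda g_1$, and player $2$ the rest. It maximizes
$\lambda\mu_1(X_1)+\mu_2(X_2)$, so it is Pareto optimal. Let $v_1(\lambda)$ and
$v_2(\lambda)$ be the values that the players give to their own pieces. These
functions are continuous, because $g_2-\lambda g_1$ has finitely many zeros. As
$\lambda$ goes from $0$ to $\infty$, $v_1$ goes from $0$ to $1$ and $v_2$ goes from
$1$ to $0$. So they take a common value $v$ at some $\lambda_0$, and
$$(\lambda_0+1)\,v=\int_0^1\max(\lambda_0g_1,g_2)
=\frac{\lambda_0+1}2+\frac12\int_0^1|\lambda_0g_1-g_2|>\frac{\lambda_0+1}2.$$
Hence $v_1(\lambda)$ and $v_2(\lambda)$ both exceed $1/2$ for $\lambda$ near
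$\lambda_0$, and then $X(\lambda)$ is envy-free.

Both pieces of $X(\lambda_0)$ have positive length, so $g_2/g_1-\lambda_0$ changes
sign at some $x_*\in(0,1)$. The rational function $g_2/g_1$ is nonnegative on the
cake, so at a pole it would tend to $+\infty$ on both sides. Thus $x_*$ is not a pole,
and $g_2/g_1$ tends to $\lambda_0$ at $x_*$. It follows that there is a rational
$s\in(0,1)$ such that
$$g_1(s)\neq0,\qquad\lambda:=g_2(s)/g_1(s)>0,\qquad
v_1(\lambda)>1/2,\qquad v_2(\lambda)>1/2.$$
Since $X(\lambda)$ has at most three cutpoints, this is a first-order condition on
$s$ and the coefficients of $g_1,g_2$. The mediator finds such an $s$ and computes the
factorization
$$g_2-\lambda g_1=(T-s)\,Q(T),\qquad\deg Q\leq2.$$
Arithmetic operations give the real roots of $Q$, unless $Q$ is a quadratic with
positive discriminant. In that case $g_1$ or $g_2$ has degree exactly three, and
Lemma~\ref{lem:sqrt} gives the square root of the discriminant with a seventh query.
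The mediator now knows all real roots of $g_2-\lambda g_1$, tests its sign between
them, and returns $X(\lambda)$.

For $n$ players, run this algorithm on players $1$ and $2$ and give nothing to the
others. The division is not dictatorial. Suppose that another division were at least
as good for everyone and better for someone. Transfer to player $1$ all that it gives
to players $3,\ldots,n$. As $g_1>0$ almost everywhere, we would obtain a Pareto
improvement for players $1$ and $2$, which is impossible.
\end{proof}

\end{document}
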